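\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\title[Optimal cost from measurable space--time sets]{Optimal observability cost from measurable space--time sets for analytic stochastic parabolic equations on the torus}
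\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study super-parabolic linear stochastic equations on the torus with one drift control. The coefficients are adapted and analytic in space on a fixed polystrip, with deterministic bounds, and the noise may contain first-order terms. The control region is any progressively measurable space--time set whose measure is almost surely at least $d>0$. We prove observability and null controllability with cost $Ce^{C/d}$. For every equation of the class, the order $1/d$ is attained by some deterministic sets. This replaces the bound $\exp(C(1+d^{-1})^{K})$ obtained by Liu and Wu for the Laplacian, zero-order noise and deterministic sets. The measure can moreover be replaced by a logarithmic mass of the set, whose integrand is optimal for the class in dimension at least two. The null control is an explicit linear feedback. Finally, we construct a random analytic potential for which every deterministic set of positive measure gives approximate controllability. This disproves the assertion of Liu and Wu that the set must accumulate at the terminal time. That condition characterizes instead the sets which work for all equations of the class.
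\end{abstract}
\maketitle

\section{Introduction}

\subsection*{Motivation and deterministic background}

A parabolic equation with analytic coefficients can often be driven to rest from any space--time set $D$ of positive measure. The question studied here is how expensive this can be when only the size of $D$ is known, the equation is perturbed by multiplicative noise, and a single adapted control acts on the drift.

For the heat equation, observability from measurable space--time sets was proved in \cite{AEWZ}, using the propagation of smallness of \cite{Ve,AE}. Bounded space--time potentials are treated in \cite{Zhu,WZ}, and the constant in \cite{WZ} depends on $D$ only through a lower bound for $|D|$. For a cylinder $G\times(0,T)$ the size of the constant is better understood. It is at least $e^{c/T}$ in small time when $G$ is not dense \cite{Mi}. For a ball of small radius $r$, the coefficient of $1/T$ is at most of order $\log^{2}r$, and this order is attained on the sphere \cite{LL}. For the heat equation on the torus, a bound of the form $\exp(C\log^{2}|G|/T)$ is given in \cite{LY}.

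\subsection*{Stochastic equations with one control}

The Carleman method for forward stochastic equations uses a second control in the diffusion \cite{TZ}. One control suffices when the noise coefficient is constant in space \cite{Lu,YZ}. L\"u and Wang \cite{LW} showed that it also suffices on the torus for a spatially analytic noise coefficient and a measurable cylinder. Huang and Liu \cite{HL} proved that analyticity cannot be weakened to Gevrey regularity of any order $s>1$. Hern\'andez-Santamar\'ia and Peralta \cite{HP} obtained the cost $Ce^{C/T}$ from a fixed measurable spatial set by concatenating spectral feedbacks, following \cite{Xi,HLP}. They allow cylindrical noises and some nonlinear ones, which we do not consider. For spatial multipliers they need a width of analyticity that depends on the control set.

The closest work is that of Liu and Wu \cite{LiuWu}, on the equation
\begin{equation}\label{eq:LiuWu}
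\dd y=(\Delta y-ay+\chi_{D}u)\dd t+by\dd W\qquad\text{in }\T^{n}\times(0,T)
\end{equation}
with random analytic $a$ and $b$. For deterministic $D$ with $|D|\ge d$, their main theorem is an observability estimate with constant $\exp(C(1+d^{-1})^{K})$. The exponent $K$ depends on $n$ and on the width of analyticity, and no sharpness is claimed. They deduce null controllability with the same cost. They also state that \eqref{eq:LiuWu} is approximately controllable exactly when $D$ accumulates at time $T$.

\subsection*{Contributions and comparison with existing work}

We work under the hypotheses \eqref{eq:H1}--\eqref{eq:H2} below. They include those of \cite{LiuWu} and allow in addition a random analytic diffusion matrix, convection and gradient noise. The set $D$ may be random, provided it is progressively measurable. With $D_{t}$ the slice of $D$ at time $t$, the quantity governing our bounds is
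\[
\cI(D)=\int_{0}^{T}\frac{\dd t}{\big(1+\log(|\T^{n}|/|D_{t}|)\big)^{2}}\ \ge\ \frac{|D|}{2|\T^{n}|}.
\]

The first result, Theorem \ref{thm:obs}, is observability with constant $Ce^{K/\delta}$ whenever $\cI(D)\ge\delta$ almost surely. In particular the exponent of $1+d^{-1}$ in \cite[Theorem 2.2]{LiuWu} can be taken equal to one. The observation is measured in a weaker norm than there, and the initial state in a stronger one. The theorem also gives observability of the forward equation, a question left aside in \cite[Remark 2.8]{LiuWu}.

The second result, Theorem \ref{thm:ctrl}, gives the null control by a formula. The state is convolved with a fixed Poisson kernel, restricted to $D$ and multiplied by a scalar gain. The resulting control is almost surely bounded in space and time.

The third result, Theorem \ref{thm:opt}, gives lower bounds. For each equation of the class, hence for each equation \eqref{eq:LiuWu}, the logarithm of the worst constant over sets of measure at least $d$ is of exact order $1/d$ as $d\to0$. For $n\ge2$, an example with gradient noise shows that the squared logarithm in $\cI$ cannot be improved.

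The fourth result, Theorem \ref{thm:approx}, corrects \cite[Theorem 2.4]{LiuWu}. There is an equation \eqref{eq:LiuWu} which is approximately controllable from every deterministic set of positive measure, so the necessity part of that statement is false. Accumulation at $T$ is necessary and sufficient for all equations of the class to be approximately controllable.

The upper bounds use no iteration in time. They rest on one inequality in a fixed analytic norm, Corollary \ref{cor:key}, and on an adapted weight which solves a scalar Riccati equation driven by $D$. Several ingredients have precedents. Exponential Fourier weights are classical \cite{FT}, and analytic energy estimates entered this problem in \cite{LW}. Frequency-weighted Lyapunov functions appear in \cite{Xi}, and weights with Lipschitz logarithm are used against frequency mixing in \cite{HP}. Increasing gains produce null controls in \cite{CN,Xi}. The accumulated measure of the observation times serves as a clock in \cite{WZ,LiuWu}. Lemma \ref{lem:small} is the interpolation argument of \cite{Ve,AE}, with the dependence on the set recorded.

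\subsection*{Organisation}

The setting and the statements are in Section \ref{sec:form}. Section \ref{sec:aux} collects the lemmas, and Section \ref{sec:proof} proves the main results.

\section{Problem formulation and main results}\label{sec:form}

\subsection{Notation and the equations}

Let $\T^{n}=(\R/2\pi\mathbb{Z})^{n}$ and $Q=\T^{n}\times(0,T)$. Let $H$ be the real space $L^{2}(\T^{n})$, with norm $\norm{\cdot}$. The bracket $\langle\cdot,\cdot\rangle$ denotes its inner product and also the pairing of $H^{-1}(\T^{n})$ with $H^{1}(\T^{n})$. Let $\Pi_{N}$ be the projection onto the frequencies $|k|\le N$. For $s\in\R$ put
\[
\Lambda_{s}e^{ik\cdot x}=e^{s|k|_{1}}e^{ik\cdot x},\qquad |k|_{1}=\textstyle\sum_{j}|k_{j}|,\qquad \norm{f}_{s}=\norm{\Lambda_{s}f}\in[0,\infty].
\]
For $s>0$, $\Lambda_{-s}$ is convolution with the Poisson kernel $\prod_{j}\frac{\sinh s}{2\pi(\cosh s-\cos x_{j})}$.

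Let $S_{r}=\{\zeta\in\mathbb{C}^{n}:|\operatorname{Im}\zeta_{j}|<r\text{ for all }j\}$. If a scalar, vector or matrix valued function $f$ on $\T^{n}$ extends holomorphically to $S_{r}$, then $[f]_{r}$ is the supremum on $S_{r}$ of the Euclidean norm of the extension. Otherwise $[f]_{r}=\infty$. The Cauchy--Schwarz inequality, applied to the Fourier series, gives
\begin{equation}\label{eq:embed}
\norm{f}_{L^{\infty}(\T^{n})}\le[f]_{\rho/2}\le C(n,\rho)\norm{f}_{\rho}\qquad(\rho>0).
\end{equation}

Let $W=(W^{1},\dots,W^{m})$ be a Brownian motion on a complete probability space, independent of a $\sigma$-field $\F_{0}$. Let $\mathbb{F}=(\F_{t})$ be the augmented filtration generated by $\F_{0}$ and $W$. A subscript $\mathbb{F}$ indicates progressive measurability, and
\[
\mathbb{S}=L^{2}_{\mathbb{F}}(\Omega;C([0,T];H))\cap L^{2}_{\mathbb{F}}(0,T;H^{1}(\T^{n})).
\]
Consider the operators
\[
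\cL v=\dv(A\nabla v)+B\cdot\nabla v-av,\qquad \cM_{j}v=\sigma_{j}\cdot\nabla v+b_{j}v\quad(1\le j\le m),
\]
whose coefficients are real progressively measurable functions of $(\omega,t,x)$. Write $\sigma=(\sigma_{j})$ and $b=(b_{j})$. We assume that there are constants $R,M,C_{1}>0$ and $\kappa\in(0,1]$ such that, for almost every $(\omega,t)$,
\begin{equation}\label{eq:H1}
[A]_{R}+[\sigma]_{R}\le M,\qquad 2A\xi\cdot\xi-\sum_{j}(\sigma_{j}\cdot\xi)^{2}\ge\kappa|\xi|^{2}\quad(x\in\T^{n},\ \xi\in\R^{n}),
\end{equation}
and such that
\begin{equation}\label{eq:H2}
\int_{0}^{T}\gamma\dd t\le C_{1}\quad\text{almost surely},\qquad\text{where }\gamma=1+[a]_{R}^{2}+[B]_{R}^{2}+[b]_{R}^{2}.
\end{equation}
The class of \cite{LiuWu} is the case $m=1$, $A=I$, $B=0$, $\sigma=0$.

\begin{definition}[Admissible sets and logarithmic mass]
A set $D\subset\Omega\times Q$ is admissible if it is measurable for the product of the progressive $\sigma$-field in $(\omega,t)$ and the Borel $\sigma$-field in $x$. We omit $\omega$, so that the slices $D_{t}\subset\T^{n}$ and the measure $|D|=\int_{0}^{T}|D_{t}|\dd t$ are random. For measurable $E\subset\T^{n}$ let $\ell(E)=1+\log(|\T^{n}|/|E|)\in[1,\infty]$, and put
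\[
\Phi(t)=\int_{0}^{t}\ell(D_{r})^{-2}\dd r,\qquad \cI(D)=\Phi(T).
\]
We call $\cI(D)$ the logarithmic mass of $D$.
\end{definition}

Deterministic measurable sets are admissible after modification on a null set. Since $(1+s)^{2}\le2e^{s}$ for $s\ge0$,
\begin{equation}\label{eq:mass}
\cI(D)\ge|D|/(2|\T^{n}|).
\end{equation}

The controlled equation and its adjoint are
\begin{align}
\dd y&=(\cL y+\chi_{D}u)\dd t+\sum_{j}\cM_{j}y\dd W^{j},& y(0)&=y_{0}\in L^{2}_{\F_{0}}(\Omega;H),\label{eq:ctrl}\\
\dd z&=-\Big(\cL^{*}z+\sum_{j}\cM_{j}^{*}Z^{j}\Big)\dd t+\sum_{j}Z^{j}\dd W^{j},& z(T)&=z_{T}\in L^{2}_{\F_{T}}(\Omega;H),\label{eq:bwd}
\end{align}
with $u\in L^{2}_{\mathbb{F}}(0,T;H)$. Writing $B\cdot\nabla v=\dv(Bv)-(\dv B)v$ and using Cauchy's inequalities, we get
\begin{equation}\label{eq:bdd}
\norm{\cL v}^{2}_{H^{-1}}+\norm{\cL^{*}v}^{2}_{H^{-1}}+\sum_{j}\norm{\cM_{j}v}^{2}\le C\big(\norm{\nabla v}^{2}+\gamma\norm{v}^{2}\big).
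\end{equation}
By \eqref{eq:H2}, the right side is integrable over $\Omega\times(0,T)$ when $v\in\mathbb{S}$.

Both equations have unique solutions, with $y,z\in\mathbb{S}$ and $Z^{j}\in L^{2}_{\mathbb{F}}(0,T;H)$. For bounded coefficients this is the standard variational theory \cite{KR,DM}. Under \eqref{eq:H2} one treats the terms containing $a,B,b$ as sources. For large $N$ the energy estimates then give contractions for the squared norms
\[
\E\int_{0}^{T}e^{-N\int_{0}^{t}\gamma}\,\gamma\norm{y}^{2}\dd t\qquad\text{and}\qquad\E\int_{0}^{T}e^{N\int_{0}^{t}\gamma}\big(N\gamma\norm{z}^{2}+\norm{Z}^{2}\big)\dd t .
\]
The same argument applies when $u$ is a progressively measurable linear feedback which is uniformly bounded on $H$. For $v\in\mathbb{S}$ and $g\in L^{2}_{\mathbb{F}}(0,T;H)$, the integral $\int\langle g,v\rangle\dd W^{j}$ is a martingale by the Burkholder--Davis--Gundy inequality. We use this without further mention.

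\subsection{Main results}

We assume \eqref{eq:H1}--\eqref{eq:H2} throughout. The constants $\rho>0$ and $K>0$ are those of Lemma \ref{lem:coer} and Corollary \ref{cor:key}, and depend only on $n,R,\kappa,M$. The constant $C$ may also depend on $C_{1}$.

\begin{theorem}[Observability in terms of the logarithmic mass]\label{thm:obs}
Let $D$ be admissible with $\cI(D)\ge\delta$ almost surely, for some $\delta>0$. Every solution of \eqref{eq:bwd} satisfies
\begin{equation}\label{eq:obs}
\E\norm{z(0)}_{\rho}^{2}\le Ce^{2K/\delta}\,\E\Big(\iint_{D}|z|\dd x\dd t\Big)^{2},
\end{equation}
and every solution of \eqref{eq:ctrl} with $u=0$ satisfies
\begin{equation}\label{eq:obsf}
\E\norm{y(T)}_{\rho}^{2}\le Ce^{2K/\delta}\,\E\iint_{D}|y|^{2}\dd x\dd t .
\end{equation}
If $|D|\ge d>0$ almost surely, both estimates hold with $\delta=d/(2|\T^{n}|)$.
\end{theorem}

Estimate \eqref{eq:obs} is the dual form of the following construction.

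\begin{theorem}[Null control by an explicit feedback]\label{thm:ctrl}
Let $D$ be admissible and let $\delta>0$. For every $y_{0}$ there is a unique $u\in L^{2}_{\mathbb{F}}(0,T;H)$ which is related to the solution $y$ of \eqref{eq:ctrl} by
\begin{equation}\label{eq:feedback}
u(t)=\begin{cases}-\exp\Big(\dfrac{K}{\delta-\Phi(t)}\Big)\chi_{D_{t}}\Lambda_{-2\rho}\,y(t)&\text{if }\Phi(t)<\delta,\\[1mm] 0&\text{if }\Phi(t)\ge\delta.\end{cases}
\end{equation}
One has $y(T)=0$ almost surely on the event $\{\cI(D)\ge\delta\}$, and
\begin{equation}\label{eq:cost}
\E\norm{u}^{2}_{L^{\infty}(Q)}\le Ce^{2K/\delta}\,\E\norm{y_{0}}^{2}_{-\rho}.
\end{equation}
\end{theorem}

For the lower bounds, let $\cC(D)$ be the least constant such that all solutions of \eqref{eq:bwd} satisfy
\begin{equation}\label{eq:best}
\E\norm{z(0)}^{2}\le\cC(D)^{2}\,\E\iint_{D}|z|^{2}\dd x\dd t .
\end{equation}
By \eqref{eq:obs} and the Cauchy--Schwarz inequality, $\cC(D)\le Ce^{K/\delta}$ if $\cI(D)\ge\delta$ almost surely.

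\begin{theorem}[Optimality]\label{thm:opt}
\leavevmode
\begin{enumerate}
\item[(i)] Fix any equation satisfying \eqref{eq:H1}--\eqref{eq:H2} and any measurable $G\subset\T^{n}$ with $|G|>0$ which is disjoint from some open ball. There is $c>0$ such that
\[
\cC\big(G\times(T-h,T)\big)\ge ce^{c/h}\qquad(0<h\le T).
\]
Consequently $d\,\log\sup_{|D|\ge d}\cC(D)$ stays between two positive constants as $d\to0$, whether the supremum is taken over deterministic sets or over admissible sets.
\item[(ii)] Let $n\ge2$, $m=2$ and $G_{r}=\{x\in[-\pi,\pi)^{n}:x_{1}^{2}+x_{2}^{2}<r^{2}\}$. There is an equation satisfying \eqref{eq:H1}--\eqref{eq:H2}, whose coefficients are deterministic trigonometric polynomials in $x$ alone, such that
\[
\cC(D)\ge\exp\Big(\frac{1}{144\,\cI(D)}\Big)
\]
for all $D=G_{r}\times(0,h)$ with $0<r\le e^{-4}$ and $0<h\le\min\{1,T\}$.
\end{enumerate}
\end{theorem}

Equation \eqref{eq:ctrl} is called approximately controllable if, for every $y_{0}$, the values $y(T)$ obtained from all controls are dense in $L^{2}_{\F_{T}}(\Omega;H)$.

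\begin{theorem}[Approximate controllability]\label{thm:approx}
\leavevmode
\begin{enumerate}
\item[(i)] Let $D$ be admissible. All equations \eqref{eq:ctrl} which satisfy \eqref{eq:H1}--\eqref{eq:H2} for some constants are approximately controllable if and only if, almost surely,
\begin{equation}\label{eq:accum}
\int_{s}^{T}|D_{t}|\dd t>0\qquad\text{for every }s\in(0,T).
\end{equation}
\item[(ii)] For all $R,\varepsilon>0$ there is a progressively measurable real potential $a$ with $[a]_{R}\le\varepsilon$ such that \eqref{eq:LiuWu} with $b=0$ is approximately controllable for every admissible $D$ with $\operatorname{ess\,inf}_{\Omega}|D|>0$. This includes $D=\T^{n}\times(0,T/2)$, for which \eqref{eq:accum} fails.
\end{enumerate}
\end{theorem}

\subsection{The reachable set and the free evolution}

Let $\mathcal{Y}$ be the space of values $y(T)$ of \eqref{eq:ctrl} with $y_{0}=0$. Approximate controllability is equivalent to the density of $\mathcal{Y}$. If the equation is null controllable, linearity shows that $\mathcal{Y}$ contains the terminal value of every uncontrolled solution. These values alone can be dense. For a bounded potential $a$, let $U_{a}(t,s)$ be the pathwise evolution operator of $\partial_{t}y=\Delta y-ay$.

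\begin{proposition}[A free evolution with dense range]\label{prop:dense}
For all $R,\varepsilon>0$ there is a progressively measurable real potential $a$ with $[a]_{R}\le\varepsilon$ such that $U_{a}(T,0)L^{2}_{\F_{0}}(\Omega;H)$ is dense in $L^{2}_{\F_{T}}(\Omega;H)$.
\end{proposition}

\subsection{Remarks}

\begin{remark}[The norms]
We have $\norm{\cdot}_{-\rho}\le\norm{\cdot}\le\norm{\cdot}_{\rho}$. For deterministic $D$, Minkowski's inequality gives
\[
\Big(\E\Big(\iint_{D}|z|\Big)^{2}\Big)^{1/2}\le|\T^{n}|^{1/2}\int_{0}^{T}\norm{z(t)}_{L^{2}(\Omega;L^{2}(D_{t}))}\dd t .
\]
Also $\operatorname{ess\,sup}_{t}\E\norm{u(t)}^{2}\le|\T^{n}|\,\E\norm{u}^{2}_{L^{\infty}(Q)}$. Thus Theorems \ref{thm:obs} and \ref{thm:ctrl} contain \cite[Theorems 2.2 and 2.3]{LiuWu} with the constant $\exp(C(1+d^{-1}))$.
\end{remark}

\begin{remark}[The feedback]
The law \eqref{eq:feedback} depends on the equation only through $n,R,\kappa,M$. It uses neither the size of $a,B,b$ nor the future of $D$.
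\end{remark}

\begin{remark}[The scope of the lower bounds]
Suppose that the equation of Theorem \ref{thm:opt}(ii) satisfies $\log\cC(D)\le C'+C'/\int_{0}^{T}\psi(|D_{t}|)\dd t$ for all deterministic $D$, with some function $\psi\ge0$. Letting $h\to0$ gives $\psi(|G_{r}|)\le144\,C'\ell(G_{r})^{-2}$. In this sense the integrand of $\cI$ is optimal. We do not claim this for $n=1$ or for the subclass \eqref{eq:LiuWu}. Nor do we claim that every individual set attains the upper bound.
\end{remark}

\begin{remark}[The necessity argument of Liu and Wu]
In \cite[Section 4.4]{LiuWu} a nonzero element of $\mathcal{Y}^{\perp}$ is sought by prescribing $Z$ and solving $\dd z=(-\Delta z+az-bZ)\dd t+Z\dd W$ forward in time from $z=0$. This is a heat equation in the ill-posed direction, and the gradient term in its energy identity cannot be discarded. The construction works when $a$ and $b$ are independent of $x$, but Theorem \ref{thm:approx}(ii) shows that it cannot be repaired in general. The sufficiency part of \cite[Theorem 2.4]{LiuWu} is not affected.
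\end{remark}

\section{Auxiliary results}\label{sec:aux}

\subsection{Energy estimates in analytic norms}

\begin{lemma}[Coercivity]\label{lem:coer}
There are $\rho\in(0,R/2]$ and $C_{2}\ge1$, depending only on $n,R,\kappa,M$, such that for $|s|\le\rho$, almost every $(\omega,t)$ and every real trigonometric polynomial $v$,
\begin{align}
2\langle\cL v,\Lambda_{2s}v\rangle+\sum_{j}\norm{\cM_{j}v}_{s}^{2}&\le-\frac{\kappa}{2}\norm{\nabla v}_{s}^{2}+C_{2}\gamma\norm{v}_{s}^{2},\label{eq:coer}\\
\sum_{j}\norm{\cM_{j}v}_{s}^{2}&\le C_{2}\big(\norm{\nabla v}_{s}^{2}+\gamma\norm{v}_{s}^{2}\big).\label{eq:noise}
\end{align}
For $-\rho\le s\le0$ both inequalities hold for all $v\in H^{1}(\T^{n})$.
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $n,R,M$. Let $f=\sum_{l}f_{l}e^{il\cdot x}$ be one of $A,B,a,\sigma,b$. Shifting contours gives $|f_{l}|\le e^{-R|l|_{1}}[f]_{R}$. The operator $f^{s}=\Lambda_{s}f\Lambda_{-s}$ has Fourier matrix $f_{k-l}e^{s(|k|_{1}-|l|_{1})}$. For $|s|\le R/2$, Young's convolution inequality therefore yields
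\[
\norm{f^{s}-f}_{L^{2}\to L^{2}}\le\sum_{l}|f_{l}|\big(e^{|s||l|_{1}}-1\big)\le C|s|\,[f]_{R}.
\]
In particular $\norm{f^{s}}_{L^{2}\to L^{2}}\le C[f]_{R}$. The function $w=\Lambda_{s}v$ is real, and
\[
\langle\cL v,\Lambda_{2s}v\rangle=-\langle A^{s}\nabla w,\nabla w\rangle+\langle B^{s}\cdot\nabla w-a^{s}w,w\rangle,\qquad\Lambda_{s}\cM_{j}v=\sigma_{j}^{s}\cdot\nabla w+b_{j}^{s}w .
\]
This gives \eqref{eq:noise}. Replacing $A^{s},\sigma^{s}$ by $A,\sigma$ in the terms quadratic in $\nabla w$ and using \eqref{eq:H1}, we bound the left side of \eqref{eq:coer} by
\[
(-\kappa+C|s|)\norm{\nabla w}^{2}+C\gamma^{1/2}\norm{\nabla w}\norm{w}+C\gamma\norm{w}^{2}.
\]
Choose $\rho$ with $C\rho\le\kappa/4$ and apply Young's inequality to the middle term. For $s\le0$ all terms are continuous in $v\in H^{1}(\T^{n})$, which proves the last assertion.
\end{proof}

From now on $\rho$ is fixed and
\[
\Gamma(t)=(C_{2}+2)\int_{0}^{t}\gamma\dd r\le(C_{2}+2)C_{1}.
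\]

\subsection{Propagation of smallness and interpolation}

\begin{lemma}[Propagation of smallness]\label{lem:small}
There are $q\in(0,1)$ and $C_{3}\ge1$, depending only on $n$ and $\rho$, such that for every measurable $E\subset\T^{n}$ with $|E|>0$, every integer $N\ge1$ and every $f$ with $\norm{f}_{\rho}<\infty$,
\[
\norm{f}\le C_{3}q^{N}\norm{f}_{\rho}+e^{C_{3}N\ell(E)}\norm{f}_{L^{2}(E)}.
\]
\end{lemma}

\begin{proof}
Step 1. Put $\eta=(2/|E|)^{1/2}\norm{f}_{L^{2}(E)}$. By Chebyshev's inequality the closed set $E_{1}=\{x\in\T^{n}:|f(x)|\le\eta\}$ has measure at least $|E|/2$. Let $x_{0}$ be a maximum point of $|f|$. Polar coordinates in the cube $x_{0}+[-\pi,\pi)^{n}$ give a unit vector $\theta$ such that
\[
E_{2}=\{s\in[0,\pi\sqrt{n}]:|f(x_{0}+s\theta)|\le\eta\}
\]
has measure at least $c(n)|E|$. By \eqref{eq:embed}, $s\mapsto f(x_{0}+s\theta)$ is holomorphic and bounded by $C(n,\rho)\norm{f}_{\rho}$ in the strip $|\operatorname{Im}s|<\rho/2$.

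The map $w=\tanh(\pi s/(2\rho))$ sends this strip conformally onto the unit disc, and sends $[0,\pi\sqrt{n}]$ diffeomorphically onto an interval $[0,q]$ with $q<1$. We obtain a holomorphic function $g$ in the disc and a compact set $E_{3}\subset[0,q]$ of measure $\mu\ge c(n,\rho)|E|$ such that
\[
\sup|g|\le C(n,\rho)\norm{f}_{\rho},\qquad|g(0)|=\max_{\T^{n}}|f|,\qquad|g|\le\eta\ \text{ on }E_{3}.
\]

Step 2. For $1\le j\le N$ let $w_{j}$ be the least number with $|E_{3}\cap[0,w_{j}]|=j\mu/N$. Then $w_{j}\in E_{3}$, $w_{j}>0$ and $|w_{i}-w_{j}|\ge|i-j|\mu/N$. The Blaschke product $\mathcal{B}(w)=\prod_{j}(w-w_{j})/(1-w_{j}w)$ satisfies
\[
|\mathcal{B}(0)|\le\min\{q^{N},w_{j}\},\qquad|\mathcal{B}'(w_{j})|\ge\prod_{i\ne j}|w_{i}-w_{j}|\ge(j-1)!\,(N-j)!\,(\mu/N)^{N-1}.
\]
Apply the residue theorem to $g(w)/(w\mathcal{B}(w))$ on circles whose radii tend to one. Since $|\mathcal{B}|=1$ on the unit circle,
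\[
|g(0)|\le|\mathcal{B}(0)|\sup|g|+\sum_{j=1}^{N}\frac{|\mathcal{B}(0)|\,|g(w_{j})|}{w_{j}|\mathcal{B}'(w_{j})|}\le q^{N}\sup|g|+\frac{(2N/\mu)^{N-1}}{(N-1)!}\,\eta .
\]
The coefficient of $\eta$ is at most $(2e/\mu)^{N}$. The lemma follows because $\norm{f}\le|\T^{n}|^{1/2}|g(0)|$, $|E|^{-1}\le e^{\ell(E)}$ and $\ell(E)\ge1$.
\end{proof}

The next inequality is the only information on the slices of $D$ used in the upper bounds.

\begin{corollary}[Interpolation in a fixed analytic norm]\label{cor:key}
There is $K=K(n,\rho,\kappa)>0$ such that for every measurable $E\subset\T^{n}$, every $\lambda\ge0$ and every $f\in H$ with $\norm{\nabla f}_{\rho}<\infty$,
\begin{equation}\label{eq:key}
\frac{2\lambda^{2}}{K\ell(E)^{2}}\norm{f}_{\rho}^{2}\le\norm{f}_{\rho}^{2}+\frac{\kappa}{4}\norm{\nabla f}_{\rho}^{2}+e^{\lambda}\norm{f}^{2}_{L^{2}(E)}.
\end{equation}
\end{corollary}

\begin{proof}
The left side vanishes if $|E|=0$, so let $|E|>0$. For $\nu\ge1$, separating the frequencies $|k|>\nu$ and $|k|\le\nu$ gives
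\[
\norm{f}_{\rho}\le\nu^{-1}\norm{\nabla f}_{\rho}+e^{\rho\sqrt{n}\,\nu}\norm{f}.
\]
Apply Lemma \ref{lem:small} with the least $N$ such that $C_{3}q^{N}e^{\rho\sqrt{n}\,\nu}\le1/2$. Then $1\le N\le C(n,\rho)\nu$. Absorbing $\frac12\norm{f}_{\rho}$, multiplying by $\nu$ and squaring, we find $C_{4}=C_{4}(n,\rho)$ with
\[
\nu^{2}\norm{f}_{\rho}^{2}\le8\norm{\nabla f}_{\rho}^{2}+e^{C_{4}\nu\ell(E)}\norm{f}^{2}_{L^{2}(E)}.
\]
After $\norm{f}_{\rho}^{2}$ is added on the right, this holds for all $\nu\ge0$. Take $\nu=\lambda/(C_{4}\ell(E))$ and multiply by $\kappa/32\le1$. This gives \eqref{eq:key} with $K=64C_{4}^{2}/\kappa$.
\end{proof}

\subsection{Separation by a small potential}

A small analytic potential can move a high frequency to low frequencies before it is dissipated. One initial datum can therefore be aimed at two targets at once.

\begin{lemma}[Two evolutions from one datum]\label{lem:split}
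Let $h,R>0$ and $0<\varepsilon\le1$. There is a deterministic real measurable potential $a$ on $\T^{n}\times(0,h]$, with $[a(t)]_{R}\le\varepsilon$ for all $t$, such that $\xi\mapsto(e^{h\Delta}\xi,U_{a}(h,0)\xi)$ maps $H$ onto a dense subspace of $H\times H$.
\end{lemma}

\begin{proof}
Step 1. Fix $\theta>0$ and a real trigonometric polynomial $p$. For integers $k\ge1$ put
\[
a_{k}=e^{-2Rk}p\cos(kx_{1}),\qquad\xi_{k}=-2k^{2}e^{2Rk+k^{2}\theta}\cos(kx_{1}).
\]
We claim that, as $k\to\infty$,
\begin{equation}\label{eq:transfer}
[a_{k}]_{R}\to0,\qquad\norm{e^{2\theta\Delta}\xi_{k}}\to0,\qquad\norm{e^{\theta(\Delta-a_{k})}e^{\theta\Delta}\xi_{k}-e^{\theta\Delta}p}\to0 .
\end{equation}
The first two quantities are $O(e^{-Rk})$ and $O(k^{2}e^{2Rk-k^{2}\theta})$. Let $w_{k}=e^{\theta\Delta}\xi_{k}=-2k^{2}e^{2Rk}\cos(kx_{1})$. Two applications of Duhamel's formula give
\[
e^{\theta(\Delta-a_{k})}w_{k}=e^{\theta\Delta}w_{k}+\int_{0}^{\theta}k^{2}e^{-k^{2}t}e^{(\theta-t)\Delta}\big(p+p\cos(2kx_{1})\big)\dd t+O\big(\norm{a_{k}}^{2}_{L^{\infty}}\norm{w_{k}}\big).
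\]
The first term tends to zero, and the remainder is $O(k^{2}e^{-2Rk})$. The measures $k^{2}e^{-k^{2}t}\dd t$ converge to the unit mass at $t=0$. The function $e^{(\theta-t)\Delta}(p\cos(2kx_{1}))$ is bounded in $H$ and tends to zero uniformly for $t\le\theta/2$. Hence the integral tends to $e^{\theta\Delta}p$, which proves \eqref{eq:transfer}.

Step 2. Let $(g_{j})_{j\ge1}$ be dense in $H$ and let $\theta_{j}=2^{-j}h$. We set $a=\alpha_{j}(x)$ on $(\theta_{j},2\theta_{j}]$ and choose $\alpha_{j}$ and $\zeta_{j}\in H\setminus\{0\}$ by induction. At stage $j$ the operator $V_{j}=U_{a}(h,2\theta_{j})$ is already determined, with $V_{1}=I$. The operator $V_{j}e^{\theta_{j}\Delta}$ is a finite product of bounded injective self-adjoint operators, so it has dense range. Choose a real trigonometric polynomial $p$ with $\norm{V_{j}e^{\theta_{j}\Delta}p-g_{j}}<1/j$. Step 1 with $\theta=\theta_{j}$ and $k$ large gives $\alpha_{j}=a_{k}$ and $\zeta_{j}=\xi_{k}$ such that
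\begin{gather*}
\norm{U_{a}(h,\theta_{j})e^{\theta_{j}\Delta}\zeta_{j}-g_{j}}<1/j,\qquad\norm{e^{h\Delta}\zeta_{j}}<1/j,\\
[\alpha_{j}]_{R}\le\varepsilon,\qquad[\alpha_{j}]_{R}\le1/(i\norm{\zeta_{i}})\quad\text{for all }i<j .
\end{gather*}

Step 3. The completed potential satisfies $|a|\le1$ everywhere and $|a|\le1/(j\norm{\zeta_{j}})$ for $t\le\theta_{j}$. By Duhamel's formula,
\[
\norm{U_{a}(h,0)\zeta_{j}-U_{a}(h,\theta_{j})e^{\theta_{j}\Delta}\zeta_{j}}\le he^{h}/j .
\]
Thus the distance from $(0,g_{j})$ to the range tends to zero. Every tail of $(g_{j})$ is dense, so the closure of the range contains $\{0\}\times H$. It then contains $(e^{h\Delta}\xi,0)$ for all $\xi\in H$, and hence equals $H\times H$.
\end{proof}

\subsection{Duality}

\begin{lemma}[Duality identity]\label{lem:dual}
The solutions of \eqref{eq:ctrl} and \eqref{eq:bwd} satisfy
\[
\E\langle y(T),z_{T}\rangle-\E\langle y_{0},z(0)\rangle=\E\iint_{D}uz\dd x\dd t .
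\]
\end{lemma}

\begin{proof}
By the finite dimensional It\^o formula, $\langle\Pi_{N}y,\Pi_{N}z\rangle$ is the sum of a martingale and the time integral of
\[
\langle\chi_{D}u,\Pi_{N}z\rangle+\langle\cL y,\Pi_{N}z\rangle-\langle\cL^{*}z,\Pi_{N}y\rangle+\sum_{j}\langle\Pi_{N}\cM_{j}y-\cM_{j}\Pi_{N}y,Z^{j}\rangle .
\]
By \eqref{eq:bdd} and dominated convergence this tends to $\langle\chi_{D}u,z\rangle$ in $L^{1}(\Omega\times(0,T))$. Take expectations and let $N\to\infty$.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:ctrl}}

\begin{proof}
While $\Phi(t)<\delta$, put $F(t)=K/(\delta-\Phi(t))$. This process is adapted and locally absolutely continuous, and
\begin{equation}\label{eq:riccati}
F'=\frac{F^{2}}{K\ell(D_{t})^{2}},\qquad F(0)=\frac{K}{\delta}.
\end{equation}

Step 1. For integers $k\ge2$ define the stopping times
\[
\tau_{k}=\inf\{t:\Phi(t)\ge(1-1/k)\delta\}\wedge T,\qquad\tau=\inf\{t:\Phi(t)\ge\delta\}\wedge T .
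\]
Since $\Phi$ is continuous, $\tau_{k}\uparrow\tau$, and $F\le Kk/\delta$ on $[0,\tau_{k}]$. The law \eqref{eq:feedback}, switched off after $\tau_{k}$, is therefore a bounded linear feedback. Let $y_{k}\in\mathbb{S}$ be the corresponding solution and $u_{k}$ its control. By uniqueness $y_{k+1}=y_{k}$ on $[0,\tau_{k}]$, so $u_{k}=\chi_{\{t\le\tau_{k}\}}u_{k+1}$.

Step 2. Fix $k$ and put $f=\Lambda_{-2\rho}y_{k}$. Then $\norm{f}_{\rho}=\norm{y_{k}}_{-\rho}$ and $\norm{\nabla f}_{\rho}=\norm{\nabla y_{k}}_{-\rho}$. Since $\Lambda_{-\rho}$ is bounded from $H^{-1}(\T^{n})$ to $H$, the process $\Lambda_{-\rho}y_{k}$ is an $H$-valued It\^o process. It\^o's formula and \eqref{eq:coer} with $s=-\rho$ give, on $[0,\tau_{k}]$,
\[
\dd\norm{f}_{\rho}^{2}\le\Big(-\frac{\kappa}{2}\norm{\nabla f}_{\rho}^{2}+C_{2}\gamma\norm{f}_{\rho}^{2}-2e^{F}\norm{f}^{2}_{L^{2}(D_{t})}\Big)\dd t+2\sum_{j}\langle\cM_{j}y_{k},f\rangle\dd W^{j}.
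\]
By \eqref{eq:riccati} and \eqref{eq:key}, applied at almost every $(\omega,t)$ with $E=D_{t}$ and $\lambda=F(t)$,
\[
2F'\norm{f}_{\rho}^{2}\le\norm{f}_{\rho}^{2}+\frac{\kappa}{4}\norm{\nabla f}_{\rho}^{2}+e^{F}\norm{f}^{2}_{L^{2}(D_{t})}.
\]
Set
\[
X=e^{2F-\Gamma}\norm{f}_{\rho}^{2},\qquad Y=e^{2F-\Gamma}\Big(\frac{\kappa}{4}\norm{\nabla f}_{\rho}^{2}+\gamma\norm{f}_{\rho}^{2}\Big).
\]
Since $\gamma\ge1$, the two inequalities combine to give
\[
X(t)+\int_{0}^{t}Y\dd r\le X(0)+\mathcal{N}(t)\qquad(0\le t\le\tau_{k}),
\]
where $\mathcal{N}(t)=2\sum_{j}\int_{0}^{t\wedge\tau_{k}}e^{2F-\Gamma}\langle\cM_{j}y_{k},f\rangle\dd W^{j}$ is a martingale. Taking expectations gives $\E\int_{0}^{\tau_{k}}Y\dd r\le\E X(0)$.

By \eqref{eq:noise}, the quadratic variation of $\mathcal{N}$ is at most $C\int_{0}^{\tau_{k}}XY\dd r$. The variable $X^{*}=\sup_{t\le\tau_{k}}X(t)$ is integrable, and the Burkholder--Davis--Gundy inequality yields
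\[
\E X^{*}\le\E X(0)+C(\E X^{*})^{1/2}(\E X(0))^{1/2}.
\]
Hence $\E X^{*}\le C\,\E X(0)$. As $\Gamma$ is bounded, we obtain, with $C$ independent of $k$,
\begin{equation}\label{eq:decay}
\E\sup_{t\le\tau_{k}}e^{2F(t)}\norm{y_{k}(t)}^{2}_{-\rho}\le Ce^{2K/\delta}\,\E\norm{y_{0}}^{2}_{-\rho}.
\end{equation}

Step 3. By \eqref{eq:embed}, $\norm{u_{k}(t)}_{L^{\infty}}\le Ce^{F(t)}\norm{y_{k}(t)}_{-\rho}$ for $t\le\tau_{k}$. By Step 1 the limit $u=\lim_{k}u_{k}$ exists pointwise and $u_{k}=\chi_{\{t\le\tau_{k}\}}u$. Now \eqref{eq:decay} and monotone convergence give \eqref{eq:cost}. In particular $u\in L^{2}_{\mathbb{F}}(0,T;H)$.

Let $y\in\mathbb{S}$ be the solution with control $u$. Then $y=y_{k}$ on $[0,\tau_{k}]$ and $u=0$ after $\tau$, so \eqref{eq:feedback} holds for almost every $t$. Any other solution of the closed loop also equals $y_{k}$ on $[0,\tau_{k}]$ for all $k$, and therefore has the same control.

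By \eqref{eq:decay}, $\sup_{t<\tau}e^{F(t)}\norm{y(t)}_{-\rho}$ is almost surely finite. On the event $\{\cI(D)\ge\delta\}=\{\Phi(\tau)=\delta\}\in\F_{\tau}$ we have $F(t)\to\infty$ as $t\uparrow\tau$. Since $y$ has continuous paths in $H$ and $\Lambda_{-\rho}$ is injective, $y(\tau)=0$ on this event. The control vanishes after $\tau$, so uniqueness gives $y(T)=0$ there.
\end{proof}

\subsection{Proof of Theorem \ref{thm:obs}}

\begin{proof}
Step 1. Let $(z,Z)$ solve \eqref{eq:bwd}. Apply Theorem \ref{thm:ctrl} to $y_{0}=\Lambda_{2\rho}\Pi_{N}z(0)$, for which $\norm{y_{0}}_{-\rho}^{2}=\langle y_{0},z(0)\rangle=\norm{\Pi_{N}z(0)}^{2}_{\rho}$. Since $y(T)=0$ almost surely, Lemma \ref{lem:dual} and \eqref{eq:cost} give
\[
\E\norm{\Pi_{N}z(0)}_{\rho}^{2}=-\E\iint_{D}uz\le Ce^{K/\delta}\big(\E\norm{\Pi_{N}z(0)}_{\rho}^{2}\big)^{1/2}\Big(\E\Big(\iint_{D}|z|\Big)^{2}\Big)^{1/2}.
\]
Letting $N\to\infty$ after simplifying proves \eqref{eq:obs}.

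Step 2. Let $y$ solve \eqref{eq:ctrl} with $u=0$, and let $y_{N}$ be the solution in $\Pi_{N}H$ of
\[
\dd y_{N}=\Pi_{N}\cL y_{N}\dd t+\sum_{j}\Pi_{N}\cM_{j}y_{N}\dd W^{j},\qquad y_{N}(0)=\Pi_{N}y_{0}.
\]
As $\Pi_{N}$ is a contraction for every norm $\norm{\cdot}_{s}$, the projected operators satisfy \eqref{eq:coer} on $\Pi_{N}H$. For $\epsilon>0$ put $F_{\epsilon}=K/(\epsilon+\Phi)$, so that $-F_{\epsilon}'=F_{\epsilon}^{2}/(K\ell(D_{t})^{2})$. By \eqref{eq:coer} with $s=\rho$ and by \eqref{eq:key}, the drift of $e^{-2F_{\epsilon}-\Gamma}\norm{y_{N}}_{\rho}^{2}$ is at most
\[
e^{-2F_{\epsilon}-\Gamma}\Big(\Big(\frac{2F_{\epsilon}^{2}}{K\ell(D_{t})^{2}}-2\gamma\Big)\norm{y_{N}}_{\rho}^{2}-\frac{\kappa}{2}\norm{\nabla y_{N}}_{\rho}^{2}\Big)\le\norm{y_{N}}^{2}_{L^{2}(D_{t})}.
\]
Since $F_{\epsilon}(T)\le K/\delta$, integration gives
\[
\E\norm{y_{N}(T)}_{\rho}^{2}\le Ce^{2K/\delta}\Big(e^{-2K/\epsilon}\,\E\norm{\Pi_{N}y_{0}}_{\rho}^{2}+\E\iint_{D}|y_{N}|^{2}\Big).
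\]
Letting $\epsilon\to0$ proves \eqref{eq:obsf} for $y_{N}$, with $C$ independent of $N$.

Step 3. Put $r_{N}=y-\Pi_{N}y$. The difference $\Pi_{N}y-y_{N}$ solves the projected equation with zero initial value and with sources $\Pi_{N}\cL r_{N}$ in the drift and $\Pi_{N}\cM_{j}r_{N}$ in the noise. It\^o's formula with a weight $e^{-C\int_{0}^{t}\gamma}$, \eqref{eq:coer} with $s=0$, and \eqref{eq:bdd} give
\[
\sup_{t\le T}\E\norm{\Pi_{N}y(t)-y_{N}(t)}^{2}\le C\,\E\int_{0}^{T}\big(\norm{\nabla r_{N}}^{2}+\gamma\norm{r_{N}}^{2}\big)\dd t\longrightarrow0 .
\]
Thus $y_{N}\to y$ in $L^{2}(\Omega\times Q)$ and $y_{N}(T)\to y(T)$ in $L^{2}(\Omega;H)$. The functional $\E\norm{\cdot}_{\rho}^{2}$ is lower semicontinuous on the latter space, so \eqref{eq:obsf} follows. The last assertion of the theorem follows from \eqref{eq:mass}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

\begin{proof}[Proof of (i)]
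Let $\bar y$ solve \eqref{eq:ctrl} with $y_{0}=1$ and $u=0$.

Step 1. We show that $\E\norm{\bar y(T)}^{2}_{L^{2}(O)}>0$ for every ball $O$. Put $v=\min\{\bar y,0\}$. The It\^o formula for the squared norm of the negative part \cite{Kr} reads
\[
\dd\norm{v}^{2}=\Big(2\langle\cL\bar y,v\rangle+\sum_{j}\norm{\chi_{\{\bar y<0\}}\cM_{j}\bar y}^{2}\Big)\dd t+2\sum_{j}\langle\cM_{j}\bar y,v\rangle\dd W^{j}.
\]
Since $\nabla v=\chi_{\{\bar y<0\}}\nabla\bar y$, the drift equals $2\langle\cL v,v\rangle+\sum_{j}\norm{\cM_{j}v}^{2}$. By \eqref{eq:coer} with $s=0$, the process $e^{-\Gamma}\norm{v}^{2}$ is a nonnegative supermartingale starting at zero. Hence $\bar y\ge0$.

The mass $\mu=\langle\bar y,1\rangle$ satisfies
\[
\dd\mu=\langle\bar y,\cL^{*}1\rangle\dd t+\sum_{j}\langle\bar y,\cM_{j}^{*}1\rangle\dd W^{j},\qquad|\cL^{*}1|^{2}+\sum_{j}|\cM_{j}^{*}1|^{2}\le C\gamma .
\]
As $\bar y\ge0$, this has the form $\dd\mu=\mu(\alpha\dd t+\beta\cdot\dd W)$ with progressively measurable $\alpha,\beta$ and $|\alpha|^{2}+|\beta|^{2}\le C\gamma$. Thus $\mu/\mu(0)$ is a stochastic exponential, and $\mu(T)>0$ almost surely. By \eqref{eq:obsf} with $D=Q$, the function $\bar y(T)$ is almost surely real analytic. Being nonzero, it vanishes on no ball.

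Step 2. Let $D=G\times(T-h,T)$. By \eqref{eq:best}, the map $\chi_{D}z\mapsto-\E\langle1,z(0)\rangle$ is a well defined linear functional on a subspace of $L^{2}_{\mathbb{F}}(0,T;H)$, of norm at most $|\T^{n}|^{1/2}\cC(D)<\infty$. The Riesz theorem and Lemma \ref{lem:dual} give a control $u$ with
\[
\E\int_{0}^{T}\norm{u}^{2}\dd t\le|\T^{n}|\,\cC(D)^{2}
\]
whose solution $y$ from $y_{0}=1$ satisfies $y(T)=0$. The difference $w=y-\bar y$ solves \eqref{eq:ctrl}, with $w(T-h)=0$ and $w(T)=-\bar y(T)$.

Step 3. We use an exponential weight of Davies--Gaffney type. Fix a ball $O$ and a smooth real function $\varphi$ with $\varphi=0$ on $G$ and $\varphi=1$ on $O$. For $s>0$ put $\tilde w=e^{s\varphi}w$. Then
\[
e^{s\varphi}\nabla w=\nabla\tilde w-s\tilde w\nabla\varphi,\qquad e^{-s\varphi}\nabla(e^{2s\varphi}w)=\nabla\tilde w+s\tilde w\nabla\varphi,\qquad e^{s\varphi}\chi_{D}u=\chi_{D}u .
\]
By \eqref{eq:H1}, the drift of $\norm{\tilde w}^{2}$ is at most
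\[
-\kappa\norm{\nabla\tilde w}^{2}+C(s+\gamma^{1/2})\norm{\nabla\tilde w}\norm{\tilde w}+C(s^{2}+\gamma)\norm{\tilde w}^{2}+\norm{u}^{2}\le C_{5}(s^{2}+\gamma)\norm{\tilde w}^{2}+\norm{u}^{2}.
\]
The constants here depend on $\varphi$ but not on $s$ or $h$. Multiplying by $\exp(-C_{5}\int_{T-h}^{t}(s^{2}+\gamma)\dd r)$ and integrating over $(T-h,T)$, we obtain
\[
e^{2s}\,\E\norm{\bar y(T)}^{2}_{L^{2}(O)}\le\E\norm{\tilde w(T)}^{2}\le e^{C_{5}(s^{2}h+C_{1})}|\T^{n}|\,\cC(D)^{2}.
\]
With $s=1/(C_{5}h)$, Step 1 gives $\cC(D)^{2}\ge c\,e^{1/(C_{5}h)}$ for some $c>0$ independent of $h$.

For the last assertion, fix $G$ and take $h=d/|G|$. The matching upper bound is Theorem \ref{thm:obs}.
\end{proof}

\begin{proof}[Proof of (ii)]
The example imitates on the torus the spherical harmonics $(x_{1}+ix_{2})^{N}$ used in \cite{LL}. Gradient noise cancels the resulting error.

Step 1. Write $s_{j}=\sin x_{j}$, $c_{j}=\cos x_{j}$ and $\phi=s_{1}+is_{2}$. Define real coefficients by
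\begin{gather*}
A=\operatorname{diag}(1+s_{1}^{2},1+s_{2}^{2},1,\dots,1),\qquad B=3(s_{1}c_{1},s_{2}c_{2},0,\dots,0),\qquad a=-\dv B,\\
\sigma_{1}+i\sigma_{2}=\bar\phi\,(c_{1},ic_{2},0,\dots,0),\qquad b_{j}=\dv\sigma_{j}.
\end{gather*}
For $j=1,2$ we have $|\phi|^{2}c_{j}^{2}\le(1+s_{j}^{2})c_{j}^{2}\le1$. Hence
\[
(\sigma_{1}\cdot\xi)^{2}+(\sigma_{2}\cdot\xi)^{2}=|\phi|^{2}(c_{1}^{2}\xi_{1}^{2}+c_{2}^{2}\xi_{2}^{2})\le|\xi|^{2},
\]
and \eqref{eq:H1}--\eqref{eq:H2} hold with $\kappa=1$. The adjoint operators are
\[
\cL^{*}=\sum_{j=1}^{2}\big((1+s_{j}^{2})\partial_{j}^{2}-s_{j}c_{j}\partial_{j}\big)+\sum_{j\ge3}\partial_{j}^{2},\qquad\cM_{j}^{*}=-\sigma_{j}\cdot\nabla .
\]
Let $V=(\sigma_{1}+i\sigma_{2})\cdot\nabla$. We have $\cL^{*}\phi=-2\phi$ and, for the bilinear dot product,
\[
A\nabla\phi\cdot\nabla\phi=s_{2}^{4}-s_{1}^{4}=|\phi|^{2}(c_{1}^{2}-c_{2}^{2})=\phi\,V\phi .
\]
By the chain rule, for every integer $N\ge1$,
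\begin{equation}\label{eq:phiN}
\cL^{*}\phi^{N}=-2N\phi^{N}+(N-1)V\phi^{N}.
\end{equation}

Step 2. Put
\[
z=\phi^{N}\exp\big(2Nt+(N-1)(W^{1}(t)+iW^{2}(t))\big),\qquad Z^{1}=(N-1)z,\qquad Z^{2}=i(N-1)z .
\]
The two It\^o corrections cancel, so $\dd z=2Nz\dd t+\sum_{j}Z^{j}\dd W^{j}$. By \eqref{eq:phiN}, $\cL^{*}z+\sum_{j}\cM_{j}^{*}Z^{j}=-2Nz$. The real and imaginary parts of $(z,Z)$ therefore solve \eqref{eq:bwd}, and \eqref{eq:best} holds for $z$ by addition.

The mean of $|\phi|^{2}$ is one, so Jensen's inequality gives $\norm{z(0)}^{2}\ge|\T^{n}|$. On $G_{r}$ we have $|\phi|\le r$, and
\[
\E|z(x,t)|^{2}=|\phi(x)|^{2N}e^{(2N^{2}+2)t}\le r^{2N}e^{4N^{2}t}.
\]
Let $L=\log(1/r)\ge4$. Since $|D|\le|\T^{n}|$, \eqref{eq:best} gives $\cC(D)^{2}\ge\exp(2NL-4N^{2}h)$. The choice $N=\lfloor L/(4h)\rfloor\ge L/(8h)$ yields $\cC(D)\ge\exp(L^{2}/(16h))$. Finally $\ell(G_{r})=1+\log(4\pi)+2L\le3L$, so $1/\cI(D)\le9L^{2}/h$.
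\end{proof}

\subsection{Proof of Proposition \ref{prop:dense}}

\begin{proof}
We may assume $\varepsilon\le1$.

Step 1. Enumerate as $E_{1},E_{2},\dots$ the events $\{W^{j}(r)<r'\}$ with $r\in(0,T)$ and $r'$ both rational. They generate $\mathcal{G}=\sigma(W(t):t\le T)$. Choose $0<t_{1}<t_{2}<\dots$ tending to $T$ such that $E_{l}\in\F_{t_{l}}$. Let $a^{(l)}$ be given by Lemma \ref{lem:split} for $h_{l}=t_{l+1}-t_{l}$, and set
\[
a(t)=0\quad\text{on }(0,t_{1}],\qquad a(t)=\chi_{E_{l}}\,a^{(l)}(t-t_{l})\quad\text{on }(t_{l},t_{l+1}].
\]
This potential is progressively measurable and $[a]_{R}\le\varepsilon$.

Step 2. Let $\mathcal{G}_{l}=\sigma(E_{1},\dots,E_{l})$ and $\mathcal{H}_{l}=L^{2}_{\mathcal{G}_{l}}(\Omega;H)$, with $\mathcal{G}_{0}$ trivial. If $\Omega'$ is an atom of $\mathcal{G}_{l-1}$ and $\xi\in H$, then
\[
U_{a}(t_{l+1},t_{l})\chi_{\Omega'}\xi=\chi_{\Omega'\setminus E_{l}}\,e^{h_{l}\Delta}\xi+\chi_{\Omega'\cap E_{l}}\,U_{a^{(l)}}(h_{l},0)\xi .
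\]
By Lemma \ref{lem:split}, the bounded operator $U_{a}(t_{l+1},t_{l}):\mathcal{H}_{l-1}\to\mathcal{H}_{l}$ has dense range. Since $e^{t_{1}\Delta}H$ is dense in $\mathcal{H}_{0}=H$, induction shows that $U_{a}(t_{l+1},0)H$ is dense in $\mathcal{H}_{l}$ for every $l$.

Step 3. Let $\eta\in\mathcal{H}_{l_{0}}$. By Step 2, the closure of $U_{a}(T,0)H$ contains $U_{a}(T,t_{l+1})\eta$ for all $l\ge l_{0}$. These elements converge to $\eta$, because $\norm{U_{a}(T,t)-e^{(T-t)\Delta}}_{H\to H}\le e^{T}(T-t)$ for every $\omega$. The union of the spaces $\mathcal{H}_{l}$ is dense in $L^{2}_{\mathcal{G}}(\Omega;H)$ by martingale convergence. Hence $U_{a}(T,0)H$ is dense in that space.

Finally, $U_{a}(T,0)$ commutes with multiplication by bounded $\F_{0}$-measurable scalars. The products of such scalars with elements of $L^{2}_{\mathcal{G}}(\Omega;H)$ span a dense subspace of $L^{2}_{\F_{T}}(\Omega;H)$, which completes the proof.
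\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

\begin{proof}[Proof of (i)]
Sufficiency. Let $z_{T}\in\mathcal{Y}^{\perp}$ and let $(z,Z)$ solve \eqref{eq:bwd}. Lemma \ref{lem:dual} with $y_{0}=0$ and $u=\chi_{D}z$ gives $\E\iint_{D}|z|^{2}=0$. Theorem \ref{thm:obs}, applied on $(t,T)$ with the full cylinder as observation set, gives $\E\norm{z(t)}_{\rho}^{2}<\infty$ for every $t<T$.

By Fubini's theorem, for almost every $(\omega,t)$ the function $z(t)$ is real analytic and vanishes almost everywhere on $D_{t}$. It is therefore zero when $|D_{t}|>0$. By \eqref{eq:accum}, almost every path of $z$ vanishes along a sequence of times tending to $T$. Continuity gives $z_{T}=0$, so $\mathcal{Y}$ is dense.

Necessity. If \eqref{eq:accum} fails with positive probability, there is $s<T$ such that $\Omega_{1}=\{\int_{s}^{T}|D_{t}|\dd t=0\}$ has positive probability. Consider the equation $\dd y=(\Delta y+\chi_{D}u)\dd t$. On $\Omega_{1}$ the spatial mean of $y(T)$ equals that of $y(s)$, which is $\F_{s}$-measurable.

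If $\mathcal{Y}$ were dense, a sequence of terminal means would converge almost surely to $W^{1}(T)-W^{1}(s)$. On $\Omega_{1}$ this increment would then equal an $\F_{s}$-measurable variable, namely the upper limit of the means at time $s$. This is impossible, since the increment is independent of $\F_{s}$ and its law has no atoms.
\end{proof}

\begin{proof}[Proof of (ii)]
Take $a$ from Proposition \ref{prop:dense}. If $\operatorname{ess\,inf}_{\Omega}|D|>0$, the equation is null controllable by \eqref{eq:mass} and Theorem \ref{thm:ctrl}. When $u$ steers $y_{0}$ to zero, $-u$ steers zero to $U_{a}(T,0)y_{0}$. Thus $\mathcal{Y}$ contains the dense subspace $U_{a}(T,0)L^{2}_{\F_{0}}(\Omega;H)$.
\end{proof}

\end{document}
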